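# RANK-REVEALING CHOLESKY FACTORS IN A FIXED SPARSE STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Cholesky codes fix the structure of the factor before any numerical work is done, and they handle near-singularity by setting some of its columns to zero. We ask how accurate such a factor can be when only $p$ columns may be nonzero. Suppose that the filled graph $G$ is connected and not complete, and that $M$ is an $m\times m$ positive semidefinite matrix with diagonal entries at most 1 and nonzeros in $G$. We show that, in exact arithmetic, some factor has error at most $2m^6\lambda_{p+1}(M)^{1/e(G)}$, where $e(G)$ is given by a recursion that can be evaluated in polynomial time. For every such $G$ the exponent is best possible over all $p$ and all $M$ with nonzeros in $G$, fill positions included, even when $\lambda_p(M)$ is bounded away from zero. We have $e(G)=m-b$ for half-bandwidth $b$, and $e(G)=2$ exactly when $G$ has no induced path on four vertices. The values taken by $e(G)$ are the numbers $2+2x$ with $x$ fusible, so they form a well-ordered set of order type $\varepsilon_0$.

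**Key words.** sparse Cholesky factorization, pivot skipping, numerical rank, chordal graphs, error bounds, fusible numbers

**AMS subject classifications.** 65F50, 65F55, 15A18, 05C50

## 1. Introduction.

The matrices factored by interior-point codes are often nearly singular, but diagonal pivoting would destroy the ordering and storage scheme chosen for them in advance. Many codes therefore skip small pivots. Wright [15] analyzed a representative procedure of this kind, called **modchol**. Given a positive definite $m\times m$ matrix $M$ whose largest diagonal entry is 1, it returns a triangular factor $\tilde L$ with a zero column for each pivot that does not exceed a threshold $\epsilon$. The factor occupies the storage already allocated, and by [15, Lemma 3.2] it satisfies

$$\|M-\tilde L\tilde L^T\|\le m(2\epsilon)^{1/2}. \tag{1.1}$$

In [15, section 5.6], Wright notes that the number of nonzero columns often equals the numerical rank of $M$, but that he found no satisfactory conditions to guarantee this.

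It is natural to ask whether the difficulty lies with the skipping rule or with the storage scheme. Suppose that we may fill the allocated positions with any numbers at all, provided that only $p$ columns are nonzero. How small can the error be made? For dense storage the answer is the eigenvalue $\lambda_{p+1}(M)$. For sparse storage it can be far larger, as we see from

$$M=\begin{bmatrix} t^2&t&0&0\\ t&1+t&t&0\\ 0&t&1+t&t\\ 0&0&t&t^2\end{bmatrix}. \tag{1.2}$$

For small $t>0$, this matrix has two eigenvalues near 1, one near $2t^3$, and one equal to zero. A $4\times4$ tridiagonal matrix of rank at most 2 must have a zero on its subdiagonal. Hence every lower bidiagonal factor with two nonzero columns has error at least $t$, which is of order $\lambda_3^{1/3}$.

In this paper, we determine the worst-case exponent for every structure that symbolic factorization can produce. In section 2, we define a number $e(G)$ in terms of the filled graph $G$. In section 3, we construct a factor whose error is at most a fixed polynomial in $m$ times $\lambda_{p+1}^{1/e(G)}$. In section 4, we show that no larger power of $\lambda_{p+1}$ is valid for all matrices with nonzeros in $G$. Section 5 treats particular structures. It identifies those for which a square-root bound like (1.1) is compatible with the correct rank, and it shows that the possible exponents are described by the fusible numbers of Erickson, Nivasch, and Xu [5]. Arithmetic is exact throughout.

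Several lines of earlier work are related to ours. Factorizations that reveal rank by means of interchanges are analyzed by Higham [9, Chapter 10] and by Gu and Eisenstat [7]; these do not preserve a given structure. Heath [8] and Foster and Davis [6] study rank detection in sparse QR factorization. The phenomenon in (1.2) is classical: Wilkinson [14, Chapter 5] showed that a tridiagonal matrix can have extremely close eigenvalues without having a small off-diagonal entry. The Łojasiewicz inequality [4, section 2.6] implies that some exponent is valid for each structure, but does not identify it. Explicit Hölder exponents are known for convex semidefinite systems (Sturm [12]; Nishijima, Li, and Lourenço [11]), but those results do not cover a rank constraint. To our knowledge, the exponent for a general filled graph has not been studied before.

We borrow two ideas. The factor in section 3 is built as a sum of pieces supported on cliques, as in the decomposition theorem of Agler, Helton, McCullough, and Rodman [1]. The rank certificates in section 4 are a version of the triangular-submatrix argument that underlies zero forcing [2].

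**Notation.** The eigenvalues of $M$ are $\lambda_1(M)\ge\dots\ge\lambda_m(M)$, and $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. The orthogonal projector onto a subspace $W$ is $P_W$.

For a set $C$ of vertices, $N(C)$ is the set of vertices outside $C$ that have a neighbor in $C$, and $N[C]=C\cup N(C)$. Two vertex sets are *separated* if they are disjoint and no edge joins them. The symbol $\subset$ allows equality.

The estimates $O(\cdot)$ and $\Theta(\cdot)$ refer to absolute values as $t\downarrow0$, with constants that depend only on the graph.

## 2. Filled graphs and their exponent.

Let $G$ be the filled graph, on $V=\{1,\dots,m\}$, obtained by symbolic factorization. The higher-numbered neighbors of each vertex form a clique, so $G$ is chordal: it has no induced cycle of length four or more. Every chordal graph arises in this way and has at most $m$ maximal cliques (see Blair and Peyton [3]).

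We say that a matrix *fits* $G$ if its $(u,v)$ entry is zero whenever $u$ and $v$ are distinct and nonadjacent. For $0\le p<m$, the quantity of interest is

$$d_p(M)=\min\|M-\tilde L\tilde L^T\|,$$

where $\tilde L$ ranges over the lower triangular matrices that fit $G$ and have at most $p$ nonzero columns.

Each column of such an $\tilde L$ is supported on a clique, so $\tilde L\tilde L^T$ fits $G$. Conversely, if a positive semidefinite matrix of rank $r$ fits $G$, then Cholesky factorization with zero pivots skipped gives a factor that fits $G$ and has $r$ nonzero columns. Therefore

$$d_p(M)=\min\{\|M-\tilde M\| : \tilde M\succeq0,\ \tilde M\text{ fits }G,\ \operatorname{rank}\tilde M\le p\}. \tag{2.1}$$

If $G$ is complete, then $d_p(M)=\lambda_{p+1}(M)$. If $G$ is disconnected, its components can be treated separately. We assume from now on that **$G$ is chordal, connected, and not complete.**

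A *proper branch* is a connected component of $G-\Omega$, where $\Omega$ is a maximal clique. The neighborhood of a proper branch is a nonempty clique. We also count $V$ as a *branch*, with $N(V)=\emptyset$. The following facts are standard.

LEMMA 2.1. *Let $C$ be a proper branch.*

(a) *Some vertex of $C$ is adjacent to all of $N(C)$. Hence there is a maximal clique $\Omega_C$ that meets $C$ and satisfies $N(C)\subset\Omega_C\subset N[C]$.*

(b) *Some vertex outside $N[C]$ is adjacent to all of $N(C)$.*

(c) *Every component of $G-N(C)$ is a branch.*

*Proof.* Choose $z\in C$ with the most neighbors in $N(C)$, and suppose that $z$ is not adjacent to $w\in N(C)$. Take a shortest path $z=z_0,\dots,z_k$ in $C$ from $z$ to a neighbor of $w$. Let $s\in N(C)$ be adjacent to $z$, and let $z_j$ be the last neighbor of $s$ on the path. Then $s,z_j,\dots,z_k,w$ is an induced cycle, so $j=k$. Thus $z_k$ has more neighbors in $N(C)$ than $z$ does, a contradiction. We may take for $\Omega_C$ any maximal clique containing $N(C)\cup\{z\}$.

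For (b), let $C$ be a component of $G-\Omega$. By (a), $N(C)$ is not a maximal clique, and any vertex of $\Omega\setminus N(C)$ will serve. For (c), note that the components other than $C$ are components of $G-\Omega_C$. ∎

We need two relations among branches.

- We write $C'\prec C$ if $C'\subsetneq C$, the set $N(C')\cup N(C)$ is a clique, and $N(C)\not\subset N(C')$.
- We call $\{C',C''\}$ a *pair in $C$* if $C'$ and $C''$ are distinct branches contained in $C$ and $N(C')=N(C'')\supset N(C)$.

The members of a pair are distinct components of $G-N(C')$, so they are separated. We now define, by recursion on $|C|$,

$$\alpha(C)=\max\left\{1,\ \ \max_{C'\prec C}\big(\alpha(C')+1\big),\ \ \max_{\{C',C''\}\text{ a pair in }C}\frac{\alpha(C')+\alpha(C'')}{2}\right\}, \tag{2.2}$$

and we set

$$e(G)=2\alpha(V). \tag{2.3}$$

There are at most $m^2$ branches, so $e(G)$ can be computed in polynomial time. By Lemma 2.1(b) and (c), there is at least one pair in $V$. No branch satisfies $C'\prec V$, so $\alpha(V)$ is always attained by a pair.

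We call two branches *linked* if they are separated, the union of their neighborhoods is a clique, and neither neighborhood contains the other.

LEMMA 2.2. *Let $C'$ and $C''$ be linked branches contained in a branch $C$, with $N(C)\subset N(C')$. Then there is a pair $\{C',D\}$ in $C$ such that $\alpha(D)\ge\alpha(C'')+1$.*

*Proof.* Let $D$ be the component of $G-N(C')$ that contains $C''$. It is a branch different from $C'$. It lies in $C$, because it is connected, meets $C$, and avoids $N(C)$. Any vertex of $N(C'')\setminus N(C')$ lies in $D$ and is adjacent to all of $N(C')$. Hence $N(D)=N(C')$ and $C''\prec D$. ∎

The next result finds a clique at which a branch can be divided.

LEMMA 2.3. *For each branch $C$, there is a maximal clique $\Omega$ that meets $C$ and satisfies $N(C)\subset\Omega\subset N[C]$, such that the components $C_1,\dots,C_k$ of $C\setminus\Omega$ are branches with the following properties:*

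(a) $\alpha(C_j)\le\alpha(C)$;

(b) $\alpha(C_j)+1\le\alpha(C)$ *if $N(C)\not\subset N(C_j)$;*

(c) $\alpha(C_i)+\alpha(C_j)+1\le2\alpha(C)$ *if neither of $N(C_i)$ and $N(C_j)$ contains the other.*

*Proof.* Call a maximal clique $\Omega$ admissible if it meets $C$ and $N(C)\subset\Omega\subset N[C]$. Admissible cliques exist by Lemma 2.1(a); when $C=V$, every maximal clique is admissible. For any admissible $\Omega$, the components of $C\setminus\Omega$ are components of $G-\Omega$, and (b) follows from (2.2).

Call a component $H$ *heavy* if $\alpha(H)>\alpha(C)$. If there are heavy components, choose one, $H$, whose neighborhood is minimal under inclusion. By (b) we have $N(C)\subset N(H)$, so $\Omega_H$ is admissible. A component $D$ of $C\setminus\Omega_H$ that does not lie in $H$ is a component of $G-N(H)$, and there are two possibilities.

- If $N(D)=N(H)$, then $\{H,D\}$ is a pair in $C$, so $D$ is not heavy.
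- If $N(D)\subsetneq N(H)$, then $D$ contains no vertex of $\Omega$, since such a vertex would be adjacent to all of $N(H)$. Thus $D$ is also a component of $C\setminus\Omega$, and it is not heavy by the choice of $H$.

Every heavy component for $\Omega_H$ is therefore a proper subset of $H$. By repeating this replacement, we reach an admissible clique for which (a) holds.

For this clique, (c) follows from (a) and (b) if $N(C)\not\subset N(C_i)$, and from Lemma 2.2 otherwise. ∎

## 3. A factor with the prescribed rank.

Let $M\succeq0$ fit $G$ and have diagonal entries at most 1. We write $M=F^TF$, where $F$ is square with columns $f_v$, and we use $F_C$ for the matrix of columns indexed by $C$. Then $\|f_v\|\le1$, and $f_u^Tf_v=0$ for distinct nonadjacent $u$ and $v$.

Our plan is to divide the dominant $p$-dimensional left singular subspace of $F$ into orthogonal pieces, and to assign each piece to a clique. Each $f_v$ is then projected onto the pieces whose cliques contain $v$. The division is performed by the following procedure, which depends on a parameter $t\in(0,1]$. Its arguments are a branch $C$ and a subspace $W$ such that

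$$\|(I-P_W)F_C\|^2\le t^{2\alpha(C)}/|C|. \tag{3.1}$$

ALGORITHM **split**$(C,W)$.

> Choose $\Omega,C_1,\dots,C_k$ as in Lemma 2.3, with $|N(C_1)|\le\dots\le|N(C_k)|$;
>
> Set $Z_1\leftarrow W$; $\eta_1\leftarrow t^{2\alpha(C)}/|C|$;
>
> **for** $j=1,2,\dots,k$
>
> > $\theta_j\leftarrow\big(t^{2\alpha(C_j)}/|C_j|-\eta_j\big)^{1/2}$; $\ \eta_{j+1}\leftarrow\eta_j(1+\eta_j/\theta_j^2)$;
> >
> > $W_j\leftarrow$ span of the left singular vectors of $P_{Z_j}F_{C_j}$ whose singular values exceed $\theta_j$;
> >
> > $Z_{j+1}\leftarrow$ orthogonal complement of $W_j$ in $Z_j$;
> >
> > call **split**$(C_j,W_j)$;
>
> Assign $Z_{k+1}$ to $\Omega$.

The next two lemmas concern a single call, and we abbreviate $\alpha=\alpha(C)$, $\alpha_j=\alpha(C_j)$, and $n_j=|C_j|$.

LEMMA 3.1. *Suppose that* (3.1) *holds. Then*

$$\theta_j\ge t^{\alpha_j}/m,\qquad \eta_1\le\dots\le\eta_{k+1}\le t^{2\alpha}\le m\eta_1, \tag{3.2}$$

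*and*

$$\|(I-P_{Z_j})F_{C_j}\|^2\le\eta_j,\qquad \|P_{W_i}F_{C_j}\|\le m\,t^{2\alpha-\alpha_i}\quad(i<j). \tag{3.3}$$

*Moreover, each $(C_j,W_j)$ satisfies* (3.1).

*Proof.* Whenever $\theta_j^2>0$, the update can be written as $\eta_{j+1}^{-1}=\eta_j^{-1}-n_jt^{-2\alpha_j}$. We have $\alpha_j\le\alpha$ and $n_1+\dots+n_k<|C|$. By induction, then,

$$\eta_j^{-1}\ge t^{-2\alpha}(|C|-n_1-\dots-n_{j-1}).$$

In particular, $\eta_j\le t^{2\alpha_j}/(n_j+1)$ for $j\le k$, so that $\theta_j^2\ge t^{2\alpha_j}/(n_j(n_j+1))$. These estimates give (3.2).

Now let $g$ be any vector with $F_{C_j}^Tg=0$. By the definition of $W_j$,

$$\theta_j\|P_{W_j}g\|\le\|F_{C_j}^TP_{Z_j}g\|=\|F_{C_j}^T(I-P_{Z_j})g\|. \tag{3.4}$$

Put $U_j=C_j\cup\dots\cup C_k$. We claim that $\|(I-P_{Z_j})F_{U_j}\|^2\le\eta_j$. For $j=1$, this follows from (3.1). If it holds for $j$, then since $C_j$ and $U_{j+1}$ are separated, (3.4) gives

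$$\|P_{W_j}F_{U_{j+1}}\|\le\eta_j/\theta_j.$$

Because $I-P_{Z_{j+1}}$ is the sum of the mutually orthogonal projectors $I-P_{Z_j}$ and $P_{W_j}$, we obtain

$$\|(I-P_{Z_{j+1}})F_{U_{j+1}}\|^2\le\eta_j+\eta_j^2/\theta_j^2=\eta_{j+1}.$$

This proves the claim and, with (3.2), both parts of (3.3). Finally, $\|P_{Z_{j+1}}F_{C_j}\|\le\theta_j$, so

$$\|(I-P_{W_j})F_{C_j}\|^2\le\eta_j+\theta_j^2=t^{2\alpha_j}/n_j. \qquad ∎$$

We next bound the part of $f_v$ that is given up during a call whose clique contains $v$.

LEMMA 3.2. *Suppose that* (3.1) *holds, and let $v\in\Omega$. Put $\chi=1$ if $v\in C$ and $\chi=0$ otherwise, and define*

$$r=\chi(I-P_W)f_v+\sum_{j:\,v\notin N(C_j)}P_{W_j}f_v.$$

*Then $\|r\|\le\chi t+k\,m^{7/2}t$. If $\alpha=1$, then $\|r\|\le\chi t$.*

*Proof.* Let $r_j$ be defined as $r$ is, but with the sum restricted to indices less than $j$. Then $(I-P_{Z_j})f_v=r_j+b_j$, where

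$$b_j=(1-\chi)(I-P_W)f_v+\sum_{i<j:\,v\in N(C_i)}P_{W_i}f_v .$$

Fix $j$ with $v\notin N(C_j)$, and consider the terms of $F_{C_j}^Tb_j$.

If $\chi=0$, then $v\in N(C)\setminus N(C_j)$. By (3.1) and Lemma 2.3(b), the first term has norm at most $t^\alpha\le t^{\alpha_j+1}$.

If $i<j$ and $v\in N(C_i)$, then $N(C_i)\not\subset N(C_j)$. Since $|N(C_i)|\le|N(C_j)|$, neither set contains the other. By (3.3) and Lemma 2.3(c), the corresponding term has norm at most $mt^{2\alpha-\alpha_i}\le mt^{\alpha_j+1}$.

It follows that $\|F_{C_j}^Tb_j\|\le m^2t^{\alpha_j+1}$. Since $r_j$ is orthogonal to $Z_j$, we also have $\|F_{C_j}^Tr_j\|\le\eta_j^{1/2}\|r_j\|$. By applying (3.4) to $g=f_v$, we find that

$$\|P_{W_j}f_v\|\le(\eta_j^{1/2}/\theta_j)\|r_j\|+m^3t.$$

Now $r_{j+1}=r_j+P_{W_j}f_v$ is an orthogonal sum, and $1+\eta_j/\theta_j^2=\eta_{j+1}/\eta_j$. Hence

$$\|r_{j+1}\|\le(\eta_{j+1}/\eta_j)^{1/2}\|r_j\|+m^3t. \tag{3.5}$$

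This inequality also holds when $v\in N(C_j)$, since then $r_{j+1}=r_j$. We have $\|r_1\|\le\chi\eta_1^{1/2}$ by (3.1). The factors in (3.5) telescope, and (3.2) yields

$$\|r\|\le\chi\eta_{k+1}^{1/2}+k\,m^{1/2}m^3t\le\chi t+k\,m^{7/2}t.$$

If $\alpha=1$, the inequalities in Lemma 2.3(b) and (c) are impossible. In this case $b_j=0$ whenever $v\notin N(C_j)$, and the term $m^3t$ can be dropped from (3.5). ∎

We can now prove the main result of this section.

THEOREM 3.3. *Let $G$ be chordal, connected, and not complete. If $M\succeq0$ fits $G$ and has diagonal entries at most* 1, *then for $0\le p<m$ we have*

$$d_p(M)\le2m^6\,\lambda_{p+1}(M)^{1/e(G)}. \tag{3.6}$$

*If $e(G)=2$, the factor $2m^6$ can be replaced by $2m^{3/2}$.*

*Proof.* Put $t=(m\lambda_{p+1}(M))^{1/e(G)}$. Since $e(G)\ge2$, it suffices to prove that $d_p(M)\le2m^{11/2}t$ in general, and that $d_p(M)\le2mt$ when $e(G)=2$. If $t=0$, we take $\tilde M=M$ in (2.1). If $t>1$, we take $\tilde M=0$.

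Otherwise, let $W_0$ be spanned by $p$ dominant left singular vectors of $F$. Then $(V,W_0)$ satisfies (3.1), and we call **split**$(V,W_0)$. The assigned subspaces form an orthogonal decomposition of $W_0$. Let $\tilde f_v$ be the projection of $f_v$ onto the sum of those assigned to cliques containing $v$, and define $\tilde M_{uv}=\tilde f_u^T\tilde f_v$. This matrix is positive semidefinite and has rank at most $p$. It fits $G$, because nonadjacent vertices have no clique in common.

The sets $\Omega\cap C$ of the various calls are nonempty and partition $V$. Hence there are at most $m$ calls, and the values of $k$ sum to at most $m-1$.

Fix $v$. When the clique of a call contains $v$, the clique of its $j$th child contains $v$ exactly when $v\in N(C_j)$. Also, $N(C_j)\subset\Omega$ in every call. The calls whose cliques contain $v$ therefore form a subtree, rooted at the unique call with $v\in\Omega\cap C$. It follows that $f_v-\tilde f_v$ is the sum, over this subtree, of the vectors $r$ of Lemma 3.2. Thus

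$$\|f_v-\tilde f_v\|\le t+(m-1)m^{7/2}t\le m^{9/2}t.$$

If $e(G)=2$, then every call has $\alpha=1$ by Lemma 2.3(a), and the bound improves to $t$. The result now follows from

$$|M_{uv}-\tilde M_{uv}|\le\|f_u-\tilde f_u\|+\|f_v-\tilde f_v\|. \qquad ∎$$

## 4. Sharpness of the exponent.

We build the extremal matrices by following the recursion (2.2). The average in (2.2) cannot be used directly when its two terms differ, so we first show that it can always be brought close to balance.

LEMMA 4.1. *Every branch $C$ satisfies at least one of the following conditions.*

(A) *$C\ne V$ and $\alpha(C)=1$.*

(B) *There is a branch $C'\prec C$ with $\alpha(C)=\alpha(C')+1$.*

(C) *There is a pair $\{C',C''\}$ in $C$ with $\alpha(C)=\alpha(C')=\alpha(C'')$.*

(D) *There are linked branches $C',C''\subset C$, with $N(C)\subset N(C')\cap N(C'')$, and a number $\phi\in(0,1)$ such that*
$$\alpha(C)=\alpha(C')+\phi=\alpha(C'')+1-\phi.$$

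*Proof.* Suppose that (A), (B), and (C) all fail. Then $\alpha(C)$ is attained by a pair $\{H,C''\}$ with $\alpha(H)>\alpha(C)>\alpha(C'')$. Choose such a pair with $|H|$ as small as possible.

We have $\alpha(H)>1$. A pair in $H$ is also a pair in $C$, so $\alpha(H)$ cannot be attained by a pair. Hence $\alpha(H)=\alpha(C')+1$ for some $C'\prec H$. The set $N(C)\cup N(C')$ is a clique, because $N(C)\subset N(H)$. If $N(C)\not\subset N(C')$, we would have $C'\prec C$ and so $\alpha(C)\ge\alpha(H)$. Therefore $N(C)\subset N(C')$.

The branches $C'$ and $C''$ are separated, and $N(C')\cup N(C'')$ is a clique. We have $N(C'')=N(H)\not\subset N(C')$. Since $H$ is connected, $N(C')$ contains a vertex of $H$, and this vertex is not in $N(C'')$. Thus $C'$ and $C''$ are linked.

Lemma 2.2 now gives a pair $\{C',D\}$ in $C$ with

$$\alpha(C')+\alpha(D)\ge\alpha(H)+\alpha(C'')=2\alpha(C),$$

so this pair also attains $\alpha(C)$. The minimality of $H$ excludes $\alpha(C')>\alpha(C)$, and the failure of (C) excludes equality. Hence $\alpha(C')<\alpha(C)<\alpha(C')+1$, and (D) holds with $\phi=\alpha(C)-\alpha(C')$. ∎

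A *witness* for a branch $C$ consists of an $m\times q$ matrix $X(t)$ and a vector $y(t)\in\mathbb R^q$, both continuous in $t\in[0,1]$, together with $q$ edges $(u_i,w_i)$ with $u_i\in C$. Writing $\xi=Xy$, we require the following properties.

- **(W1)** Each column of $X$ is supported on a fixed clique contained in $N[C]$.
- **(W2)** $\xi_v=O(t^{\alpha(C)})$ for $v\in C$, and $\xi_v(0)\ne0$ for $v\in N(C)$.
- **(W3)** $y(0)\neq0$, and $y(0)$ spans the null space of the rows of $X(0)$ indexed by $C$.
- **(W4)** $(XX^T)_{u_iw_i}=\Theta(t)$ for each $i$.
- **(W5)** If the Gram matrix of vectors $g_v$, $v\in V$, fits $G$, and if $g_{u_i}^Tg_{w_i}\ne0$ for each $i$, then $g_{u_1},\dots,g_{u_q}$ are linearly independent.

By (W2) and (W3), the rows of $X(0)$ indexed by $C\cup\{v\}$ have full column rank for every $v\in N(C)$. We use this observation several times below.

LEMMA 4.2. *Every branch has a witness.*

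*Proof.* We use induction on $|C|$ and the four cases of Lemma 4.1. Single and double primes refer to witnesses for $C'$ and $C''$. Note that the rows of $X'$, and hence the entries of $\xi'$, vanish outside $N[C']$, and similarly for $C''$. In each case (W1) is immediate from the construction.

*Case* (A). Take $z\in C$ adjacent to all of $N(C)$. Let $X$ be the single column with entry $t$ at $z$, entries 1 on $N(C)$, and zeros elsewhere. Take $y=1$, and take any edge $(z,w)$ with $w\in N(C)$. All five properties hold.

*Case* (B). Set $X=[X',\,x]$ and $y=(ty',1)$, where

$$x_v=-t\xi'_v\quad(v\in N(C')\cap C),\qquad x_v=1\quad(v\in N(C)),$$

and $x_v=0$ otherwise. Then $\xi=t\xi'+x$. This vector equals $t\xi'$ on $C'$, vanishes on the rest of $C$, and equals 1 on $N(C)$ at $t=0$. Thus (W2) holds.

Since $C$ is connected, we can choose $u\in N(C')\cap C$. Choose also $w\in N(C)\setminus N(C')$, and append the edge $(u,w)$ to the old list. At $t=0$, the column $x$ vanishes on $C$, while the rows of $X'$ indexed by $C'\cup\{u\}$ have full column rank. This gives (W3).

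The entries of $XX^T$ on the old edges are unchanged, because $x$ vanishes on $C'$. Since $w\notin N[C']$, the entry on the new edge is $x_ux_w=-t\xi'_u$, and (W4) follows. For (W5), note that $g_w$ is orthogonal to every $g_v$ with $v\in C'$, but not to $g_u$.

*Case* (C). Let $T=N(C')=N(C'')$. Set $X=[\Delta'X',\,\Delta''X'']$ and $y=(y',y'')$, where $\Delta'$ and $\Delta''$ are diagonal with

$$(\Delta'_{vv},\Delta''_{vv})=\begin{cases}(\xi''_v,\,-\xi'_v),&v\in T\cap C,\\ (\xi'_v,\ \xi''_v),&v\in N(C),\\ (1,\ 1)&\text{otherwise.}\end{cases}$$

Both diagonal matrices are nonsingular at $t=0$. The vector $\xi$ agrees with $\xi'$ on $C'$ and with $\xi''$ on $C''$. It vanishes on the rest of $C$, and it equals $(\xi'_v)^2+(\xi''_v)^2$ on $N(C)$. Thus (W2) holds.

The rows of $X(0)$ indexed by $C'\cup C''$ annihilate only the vectors $(c'y'(0),c''y''(0))$. The set $T\cap C$ is nonempty, since $C$ is connected, and any row indexed by it forces $c'=c''$. This gives (W3).

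We use the union of the two lists of edges. Each entry in (W4) is multiplied by a diagonal entry of $\Delta'$ or $\Delta''$, so its order is unchanged. Property (W5) holds because the vectors indexed by $C'$ are orthogonal to those indexed by $C''$.

*Case* (D). Set $X=[X',\,X'',\,x]$ and $y=(t^\phi y',\,t^{1-\phi}y'',\,1)$, where

$$x_v=-t^\phi\xi'_v-t^{1-\phi}\xi''_v\quad\big(v\in(N(C')\cup N(C''))\cap C\big),\qquad x_v=1\quad(v\in N(C)),$$

and $x_v=0$ otherwise. Then $\xi$ equals $t^\phi\xi'$ on $C'$ and $t^{1-\phi}\xi''$ on $C''$. It vanishes on the rest of $C$ and equals 1 on $N(C)$ at $t=0$. Thus (W2) holds.

Choose $u\in N(C')\setminus N(C'')$ and $w\in N(C'')\setminus N(C')$. Both lie in $C$, because $N(C)$ is contained in both neighborhoods. We use the two old lists together with the edge $(u,w)$.

At $t=0$, the column $x$ vanishes on $C$. The rows indexed by $C'\cup\{u\}$ then involve only the block $X'$, and they have full column rank there. The same is true of $C''\cup\{w\}$ and the block $X''$. This gives (W3).

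The entries on the old edges are unchanged, and the entry on the new edge is $x_ux_w=t\,\xi'_u\xi''_w$, so (W4) holds. For (W5), the argument of case (B) shows that $g_u$ and the listed vectors from $C'$ are independent. All of these are orthogonal to the listed vectors from $C''$, which are themselves independent. ∎

THEOREM 4.3. *Let $G$ be chordal, connected, and not complete. There are an integer $p$ with $1\le p<m$ and a constant $c>0$, depending only on $G$, with the following property. For all sufficiently small $t>0$, there is a positive definite matrix $M$ that fits $G$, has largest diagonal entry* 1, *and satisfies*

$$\lambda_p(M)\ge c,\qquad \lambda_{p+1}(M)=\Theta\big(t^{e(G)}\big),\qquad d_p(M)\ge ct. \tag{4.1}$$

*In particular, the power $1/e(G)$ in* (3.6) *cannot be increased, even if the constant is allowed to depend on $G$.*

*Proof.* Take a witness for $V$. It comes from case (C) or (D), so $q\ge2$. By (W4) and (W5), applied to the rows of $X$, we also have $q\le m$. Put $p=q-1$ and

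$$M=XX^T+t^{e(G)}I.$$

This matrix is positive definite, and it fits $G$ by (W1). By (W3), $X(0)$ has rank $p$, so $\lambda_p(M)$ is bounded away from zero for small $t$. By (W2), the smallest singular value of $X$ is at most $\|\xi\|/\|y\|=O(t^{\alpha(V)})$. Hence $\lambda_{p+1}(M)=\Theta(t^{e(G)})$.

Any $\tilde M$ allowed in (2.1) is the Gram matrix of vectors that span at most $q-1$ dimensions. By (W5), it vanishes on one of the edges $(u_i,w_i)$, and so (W4) gives $\|M-\tilde M\|\ge ct$. Finally, we divide $M$ by its largest diagonal entry, which is $\Theta(1)$. ∎

By combining (4.1) with (1.1), we see that **modchol** accepts more than $p$ pivots of these matrices whenever $\epsilon<c^2t^2/(2m^2)$. When $e(G)>2$, this range includes thresholds that lie far inside the gap between $\lambda_{p+1}$ and $\lambda_p$. The theorem shows that a different rule could report rank $p$ only by accepting an error of at least $ct$ in the factor.

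## 5. Application to particular structures.

We now evaluate the exponent in some important cases and describe the values that it can take.

### 5.1. Band matrices.

Let $i$ and $j$ be adjacent when $0<|i-j|\le b$, where $1\le b\le m-2$. The proper branches are the sets $\{1,\dots,j\}$, $1\le j\le m-b-1$, and their mirror images. The pairs consist of $\{1,\dots,j\}$ and $\{j+b+1,\dots,m\}$, and none of them lies in a proper branch. The only branch that precedes $\{1,\dots,j\}$ under $\prec$ is $\{1,\dots,j-1\}$. Hence $\alpha(\{1,\dots,j\})=j$, and

$$e(G)=m-b. \tag{5.1}$$

For $m=4$ and $b=1$, we recover the exponent of (1.2). Widening the band by one diagonal on each side lowers $e(G)$ by only 1.

### 5.2. Structures that admit a square-root bound.

The next result shows when the form of (1.1) can be retained together with the correct rank.

THEOREM 5.1. *Let $G$ be chordal, connected, and not complete. If $G$ has no induced path on four vertices, then $e(G)=2$. Otherwise, $e(G)\ge3$.*

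*Proof.* Suppose that $C'\prec C$. Choose $u\in N(C')\cap C$, a neighbor $z'\in C'$ of $u$, and $w\in N(C)\setminus N(C')$. By Lemma 2.1(b), $w$ has a neighbor $z\notin N[C]$. Then $z',u,w,z$ is an induced path. If there is no such path, the relation $\prec$ is therefore empty, and (2.2) gives $\alpha\equiv1$.

If there is such a path, place (1.2), scaled by $1/(1+t)$, on its vertices, and put zeros elsewhere. Then $\lambda_3(M)=\Theta(t^3)$ and $d_2(M)\ge t/(1+t)$, so (3.6) forces $e(G)\ge3$. ∎

Chordal graphs without such a path are called trivially perfect. They also arise in optimization as the patterns of homogeneous sparse matrix cones; see Tunçel and Vandenberghe [13]. Every filled graph can be enlarged to one of them by means of the elimination tree, for which we refer to Liu [10].

COROLLARY 5.2. *Let $M\succeq0$ be irreducible, with diagonal entries at most* 1. *Suppose that its elimination tree has at most $h$ vertices on any path from a leaf to the root. For $0\le p<m$, there is a lower triangular $\tilde L$ with at most $p$ nonzero columns such that*

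$$\|M-\tilde L\tilde L^T\|\le2m^{3/2}\lambda_{p+1}(M)^{1/2}.$$

*Column $j$ of $\tilde L$ is supported on $j$ and its ancestors, and so has at most $h$ nonzeros.*

*Proof.* Join each vertex to all its ancestors. The resulting graph contains the graph of $M$ and suffers no fill in the given ordering. Suppose that $a,b,c,d$ is a path in it, with $b$ an ancestor of $c$, as we may assume by symmetry. Then $d$ is an ancestor or descendant of $b$, so the path is not induced. If the graph is not complete, we apply Theorems 5.1 and 3.3. If it is complete, the error is $\lambda_{p+1}(M)\le(m\lambda_{p+1}(M))^{1/2}$. ∎

For a tridiagonal matrix in nested dissection order, $h$ is of order $\log m$. A logarithmic factor in storage therefore improves the worst-case power of $\lambda_{p+1}$ from $1/(m-1)$ to at least $1/2$.

### 5.3. The set of all exponents.

The *fusible numbers* form the smallest set that contains 0 and contains $(x+y+1)/2$ whenever it contains $x$ and $y$ with $|x-y|<1$. They originate in a puzzle about measuring time by burning fuses. Erickson, Nivasch, and Xu [5] proved that this set is well ordered by $<$ and that its order type is the ordinal $\varepsilon_0$.

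THEOREM 5.3. *As $G$ ranges over the chordal graphs that are connected and not complete, the values of $e(G)$ are exactly the numbers $2+2x$ with $x$ fusible.*

*Proof.* We show by induction, using Lemma 4.1, that $\alpha(C)-1$ is fusible for every branch $C$. Cases (A) and (C) are immediate. In case (B), we use the fact that $x+1/2$ is fusible whenever $x$ is. In case (D), we have

$$\alpha(C)=\frac{\alpha(C')+\alpha(C'')+1}{2},\qquad|\alpha(C')-\alpha(C'')|=|1-2\phi|<1,$$

and this operation commutes with subtraction of 1.

For the converse, the path on three vertices has $e=2$. Let $H'$ and $H''$ be disjoint connected chordal graphs, neither of them complete, with vertex sets $V'$ and $V''$ and with exponents $2\alpha'$ and $2\alpha''$. Add a vertex $k'$ adjacent to all of $V'$, a vertex $k''$ adjacent to all of $V''$, and the edge $k'k''$. The resulting graph $G$ is chordal. Its proper branches are those of $H'$ and $H''$, together with

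$$V',\qquad V'',\qquad V'\cup\{k'\},\qquad V''\cup\{k''\}.$$

The neighborhood of each branch contained in $V'$ simply gains the vertex $k'$, which affects neither relation in (2.2). Thus these branches keep their values, and $\alpha(V')=\alpha'$. The branch $V'\cup\{k'\}$ has neighborhood $\{k''\}$. It contains no pair, and its only predecessor under $\prec$ is $V'$, so its value is $\alpha'+1$. The same statements hold for $H''$.

The only new pairs in $V$ are $\{V',\,V''\cup\{k''\}\}$ and $\{V'\cup\{k'\},\,V''\}$. Therefore

$$\alpha(V)=\max\left\{\alpha',\ \alpha'',\ \frac{\alpha'+\alpha''+1}{2}\right\}.$$

When $|\alpha'-\alpha''|<1$, the last term is the largest. It follows by induction that every fusible number occurs as $\alpha(V)-1$. ∎

The exponents thus begin

$$2,\quad3,\quad\tfrac72,\quad\tfrac{15}4,\quad\tfrac{31}8,\quad\dots,\quad4,\quad\dots,$$

and by [5] they form a well-ordered set of order type $\varepsilon_0$.

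### 5.4. Comments and observations.

Some limits on the scope of these results should be noted.

First, Theorem 4.3 concerns all matrices that fit the filled graph. Matrices that are known to vanish in the fill positions may satisfy a better bound. The distinction disappears when there is no fill, as for band matrices.

Second, the lower bound applies to a factor that approximates the whole of $M$. It does not prevent a method from selecting $p$ indices and factoring only the corresponding principal submatrix, with the remaining rows represented implicitly.

Third, only the exponent is claimed to be sharp. We have not optimized the factor $2m^6$ in (3.6), and the constants in (4.1) depend on $G$.

Finally, **split** requires a polynomial number of operations, but it uses dense singular value decompositions. It shows what a fixed structure is able to represent. We have not analyzed its rounding errors, and we do not know whether the same accuracy can be obtained at a cost comparable to that of sparse Cholesky factorization.
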